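# On the Rates for Reproducing Ideal Procedures at a Conditioning Point: The Role of Output Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure designed for $k$ independent draws from the law of $Y$ given $X=x_0$ cannot be run on a sample of size $n$ when $X$ is continuous. Running it on the $k$ nearest outcomes accumulates their bias over all $k$ observations. This paper shows that the bias need only be paid once per bit that the procedure reports. Suppose that the likelihood ratios of the conditional laws have a Taylor expansion of order $s>1$ in $x$, uniformly in $y$, and that $x_0$ lies in the interior, on a flat face, or at a corner of a regular design. For $\log n\le k\le n$ and $N\ge n^6$, the minimax total variation error in reproducing the hardest procedure with $N$ possible outputs is, up to logarithmic factors,
$$\min\Big\{1,\;k^{1/2}(k/n)^{s/d}+\min\{k,\log N\}^{1/2}(k/n)^{1/d_*}\Big\}.$$
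Here $d$ is the dimension of $X$ and $d_*\le d$ is explicit. The upper bound holds for every $N$, and no smoothness in $y$ is assumed. We also give a version for unbounded scores. In a regression discontinuity design with $s=2$, any $k=o(n^{4/5})$ in this range is admissible for outputs of up to $n^{2/5}/\log^2n$ bits, and the admissible exponent falls to $2/3$ as the output grows. The construction takes exponential time.

KEYWORDS: induced order statistics, comparison of experiments, deficiency, total variation distance, regression discontinuity designs.

JEL classification codes: C12, C14, C44.

## 1 Introduction

Many statistical questions concern the law $P$ of an outcome $Y$ at one value $x_0$ of a continuous covariate $X\in\mathbf R^d$. With $k$ independent draws from $P$, these questions would be textbook problems. Bugni, Canay, and Kim (2026) call such a sample the ideal experiment. They replace it with the induced order statistics, the outcomes of the $k$ observations nearest to $x_0$, and show under quadratic mean differentiability that the total variation error is $O(k^{1/2}(k/n)^{1/d})$. Every guarantee for the ideal experiment then transfers when $k=o(n^{2/(2+d)})$.

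This range is smaller than smoothness would suggest. With $s$ derivatives, a local polynomial estimates a conditional mean as accurately as $n^{2s/(2s+d)}$ ideal draws would (Stone, 1980). But local polynomials use negative weights, so they do not produce a sample that can be handed to an arbitrary procedure. Which ideal procedures, then, can be reproduced at the larger sample size?

We show that the worst-case answer is governed by the size of the output. Let $\delta_N(n,k)$ be the smallest total variation error with which every ideal procedure having $N$ possible outputs can be reproduced from the sample, uniformly over the model. Take the leading case of a scalar covariate with a regular density, a boundary point, and likelihood ratios with an order-$s$ expansion that is uniform in $y$. For $\log n\le k\le n$ and $N\ge n^6$, up to logarithmic factors,
$$\delta_N(n,k)\approx\min\Big\{1,\;k^{1/2}(k/n)^{s}+\min\{k,\log N\}^{1/2}\,(k/n)\Big\}.\tag{1.1}$$
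The first term is the local polynomial bias, accumulated over $k$ draws. The second is the nearest-neighbor bias, accumulated over only $\log N$ draws. The rate of Bugni, Canay, and Kim is the case $\log N\ge k$.

The paper makes three contributions. First, Theorem 1 is a high-level result on simulation from signed weights. It shows that any function of independent coins with $N$ outputs can be simulated from unbiased, possibly negative, estimates of the coins' probabilities together with biased nonnegative ones. The bias of only about $\log N$ coins enters the error.

Second, Theorem 2 combines this result with primitive conditions and gives the upper bound in (1.1). It covers every dimension, interior points, flat faces and corners, and scores with sufficiently many moments. The constants do not depend on the outcome space or the procedure, so $N$ may be exponential in a power of $n$.

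Third, Theorem 3 shows that for $N\ge n^6$ no use of the full sample improves the bound by more than logarithmic factors. Proposition 1 shows that beyond the nearest-neighbor range, a method that treats the procedure as a black box must evaluate it exponentially often.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, Section 4 gives applications, and Section 5 discusses the assumptions. Section 6 concludes. The proofs are in Appendices A and B.

## 2 Setup and Notation

We observe an i.i.d. sample $\mathcal S_n=\{(X_i,Y_i):1\le i\le n\}$ from a law $Q$ in a class $\mathbf Q$. The covariate $X\in\mathbf R^d$ has Lebesgue density $g$. The outcome takes values in an infinite standard Borel space $\mathcal Y$, such as a Euclidean space of any dimension. We set $x_0=0$, write $P_x$ for the law of $Y$ given $X=x$, and let $P=P_0$. The ideal sample is $S\sim P^k$.

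We write $B_r=\{x:\|x\|<r\}$, $\mathcal L(\cdot)$ for a law, and $\|\cdot\|_q$ for the norm of $L^q(P)$. TV is total variation distance and KL is Kullback–Leibler divergence.

Let $\mathcal A$ be a set of $N\ge2$ actions. An *ideal procedure* $\phi$ is a Markov kernel from $\mathcal Y^k$ to $\mathcal A$. A *feasible procedure* $\hat\phi$ is a Markov kernel from the sample to $\mathcal A$. Our object of study is
$$\delta_N(n,k):=\sup_{\phi}\ \inf_{\hat\phi}\ \sup_{Q\in\mathbf Q}\ \mathrm{TV}\big(\mathcal L(\hat\phi(\mathcal S_n)),\mathcal L(\phi(S))\big).\tag{2.1}$$
Up to normalization, this is the deficiency for $N$-decision problems of Torgersen (1970), which builds on Blackwell (1953) and Le Cam (1964). The feasible procedure may depend on $\phi$ but not on $Q$. If it has error $\delta$, it matches the risk of $\phi$ to within $\delta$ for every loss with values in $[0,1]$.

**Example 1.** A procedure that tests $p$ hypotheses has $N=2^p$. An estimator of $p$ parameters, each reported on a grid of polynomial size, has $\log N=O(p\log n)$. In both cases the procedure may use all $k$ draws in an arbitrary way. ∎

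### 2.1 Existing results

Let $S_n$ collect the outcomes of the $k$ observations nearest to $x_0$. Under quadratic mean differentiability and local regularity of $g$, Bugni, Canay, and Kim (2026) prove
$$\mathrm{TV}(\mathcal L(S_n),\mathcal L(S))=O\big(k^{1/2}(k/n)^{1/d}\big)\tag{2.2}$$
at interior and boundary points. Falk, Hüsler, and Reiss (2010, Theorem 3.5.2) obtain $O(k^{1/2}(k/n)^{2/d})$ at interior points under a second-order multiplicative expansion. Both results correspond to the choice $\hat\phi=\phi(S_n)$ and do not involve $N$. The sharpness results of Bugni, Canay, and Kim concern the law of the nearest outcomes, and leave open what other uses of the sample can achieve.

Several ideas below have precedents elsewhere. Simulation from coins of unknown bias is the subject of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), and Jacob and Thiery (2015) study the obstacle posed by negative unbiased estimates. The principle that a short output singles out few input coordinates appears in Unruh (2007) and Göös et al. (2016). Those papers work with a known input law, whereas ours is unknown and may be nearly singular to every law we can sample from. We represent query algorithms by linear constraints, as in the sequence form of von Stengel (1996).

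The lower bound compares Bayes risks, as in work on sample amplification (Axelrod et al., 2019, 2022). The scaling "bits times squared bias" also arises in communication-constrained estimation (Hadar et al., 2019).

## 3 Rates for Procedures with $N$ Outputs

We begin with a result about coins and then give conditions under which (2.1) reduces to it.

Let $f$ map $\{0,1\}^m$ to probability laws on $\mathcal A$, and let $\sigma$ be a vector of independent coins. The law $E[f(\sigma)]$ is multilinear in the success probabilities. Substituting independent unbiased estimates for them gives an unbiased estimate of this law, but it may have negative entries. Substituting nonnegative estimates with relative biases $z_i$ gives a probability law, but its KL error can be of order $\sum_{i\le m}z_i^2$. The next theorem reduces this sum to about $\log N$ terms.

**Theorem 1.** *Let $W\ge1$, $\rho=10^{-8}W^{-2}$ and $G=10^4\log(4m)$. For every $f$ there is a map $\hat f$ from $(\{0,1\}\times[-W,W])^m$ to probability laws on $\mathcal A$, jointly measurable in $f$ and its argument, with the following property.*

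*Let $(U_i,V_i)\in\{0,1\}\times[-W,W]$, $i\le m$, be independent pairs with*
$$E[U_i]\ge1/4,\qquad E[V_i]=(1+z_i)E[U_i],\qquad |z_i|\le1/G.$$
*Let $\sigma_i$ be independent Bernoulli variables with means $\rho E[V_i]$. Then there are $\pi_i\in[0,1]$ with $\sum_i\pi_i\le3072\log(2N)$ such that*
$$\mathrm{KL}\big(E[f(\sigma)]\,\big\|\,E[\hat f(U,V)]\big)\le G\sum_{i=1}^m\pi_iz_i^2 .$$

The constants are not optimized. The proof builds an algorithm that sees $(U,V)$, may query auxiliary coins with success probabilities $(1+Gz_i)/2$, and has output law exactly $E[f(\sigma)]$.

The coins $\sigma_i$ are removed one at a time. The part of a coin's effect that changes output probabilities by a bounded factor is carried by the signed estimate $V_i$. The remaining part is carried by $U_i$, and its bias is corrected by an occasional query. An entropy argument shows that few queries are made. The map $\hat f$ runs this algorithm with fair coins in place of the auxiliary ones.

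### 3.1 Smooth Likelihood Ratios

**Assumption 1 (Design).** *For some $j\in\{0,\dots,d\}$, let $\mathcal O=[0,\infty)^j\times\mathbf R^{d-j}$. There are $r_0\in(0,1]$ and $0<c_g\le C_g<\infty$ such that $g=0$ on $B_{r_0}\setminus\mathcal O$ and, on $B_{r_0}\cap\mathcal O$,*
$$c_g\le g(x)\le C_g,\qquad |g(x)-g(0)|\le C_g\|x\|.$$

Thus $j=0$ is an interior point, $j=1$ is a point on a flat boundary, and $j=d$ is a corner. One side of a scalar cutoff has $j=d=1$.

**Assumption 2 (Expansion in $L^q$).** *Let $s>1$, $q\in[2,\infty]$ and $L>0$. For $x\in B_{r_0}\cap\mathcal O$, the law $P_x$ has a density $\ell_x$ with respect to $P$. There are functions $\zeta_\alpha$ with $\|\zeta_\alpha\|_q\le L$ such that*
$$\Big\|\ell_x-1-\sum_{1\le|\alpha|<s}x^\alpha\zeta_\alpha\Big\|_q\le L\|x\|^s .$$

The law $P$ is arbitrary, and the $\zeta_\alpha$ need no regularity in $y$. From now on $\mathbf Q$ is the class, assumed nonempty, of all laws satisfying both assumptions with fixed parameters. The constants $c$, $C$ and $n_0$ depend only on those parameters. Define
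$$\bar s=\min\{s,2\},\qquad d_*=j+(d-j)/\bar s,\qquad b=\min\{k,\log N\},$$
$$\Delta_1=k^{1/2}(k/n)^{s/d},\qquad \Delta_2=k^{1/q}\,b^{1/2-1/q}\,(k/n)^{1/d_*}.$$

**Theorem 2.** *Let Assumptions 1–2 hold, and suppose that $q\ge2s$ or $j=d$. For all $n\ge2$, $\log n\le k\le n$ and $N\ge2$,*
$$\delta_N(n,k)\le C(\Delta_1+\Delta_2\log n).$$

**Theorem 3.** *Let Assumptions 1–2 hold, with $n\ge n_0$ and $2\le k\le n$. The following bounds hold even if $g$ is fixed and known.*

*(a) For every $N\ge2$, $\ \delta_N(n,k)\ge c\min\{1,\Delta_1\}$.*

*(b) For every $N\ge n^6$, $\ \delta_N(n,k)\ge c\min\{1,\Delta_2(\log n)^{1/q-1/2}\}$.*

Comparing powers of $n$ in the two theorems gives the trade-off between ideal sample size and output size.

**Corollary 1.** *Under the conditions of Theorem 2, let $k\asymp n^\tau$ with $0<\tau<1$ and $\log N\asymp n^\beta$ with $\beta>0$. Set*
$$\tau^*(\beta)=\min\left\{\frac{2s}{2s+d},\ \max\left\{\frac{1-\beta d_*(1/2-1/q)}{1+d_*/q},\ \frac{2}{2+d_*}\right\}\right\}.$$
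*Then $\delta_N(n,k)\to0$ if $\tau<\tau^*(\beta)$, and $\liminf\delta_N(n,k)>0$ if $\tau>\tau^*(\beta)$.*

For $d=j=1$, $s=2$ and $q=\infty$, there are three regimes.

| Output size $\log N\asymp n^\beta$ | Critical exponent for $k$ |
|---|---|
| $0<\beta\le2/5$ | $4/5$ |
| $2/5\le\beta\le2/3$ | $1-\beta/2$ |
| $\beta\ge2/3$ | $2/3$ |

In the first regime every procedure can be reproduced up to the local linear exponent. In the last, induced order statistics already attain the best exponent.

## 4 Applications

We first consider a sharp regression discontinuity design with a scalar running variable and cutoff zero. Let $P^-$ and $P^+$ be the one-sided limits of the law of $Y$. The ideal experiment consists of independent samples $S^-\sim(P^-)^k$ and $S^+\sim(P^+)^k$.

**Corollary 2.** *Suppose that each side of the cutoff has probability bounded away from zero, and that the law of $(|X|,Y)$ on each side satisfies Assumptions 1–2 with $d=j=1$. Let $\log n\le k\le n$. Every procedure $\phi(S^-,S^+)$ with $N$ outputs has a feasible counterpart whose total variation error is, uniformly over such laws,*
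$$O\big(k^{1/2}(k/n)^s+k^{1/q}b^{1/2-1/q}(k/n)\log n\big).$$

As an example, let $Y$ contain $p$ baseline covariates. In the ideal experiment, apply the permutation test of Canay and Kamat (2018) to each covariate and combine the tests by Holm's method. This controls the familywise error rate in finite samples.

Suppose that $s=2$ and $q=\infty$, with constants that do not depend on $p$. Corollary 2 reproduces the entire law of the rejection set whenever
$$\log n\le k=o(n^{4/5})\qquad\text{and}\qquad p\le n^{2/5}/\log^2n .$$
The familywise error rate, the false discovery rate and the power against each alternative in the class all transfer at once. The bound (2.2) requires $k=o(n^{2/3})$. The feasible procedure here is the one constructed in Appendix A; it differs from the original test applied to the nearest outcomes.

We next consider estimation and decision problems at $x_0$. Take any set of $N$ actions and any loss in $[0,1]$ that depends on the action and on $P$. By Theorem 2, and under its conditions, every risk function attainable with $k$ ideal draws is attainable from the sample to within $C(\Delta_1+\Delta_2\log n)$.

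For instance, a conditional stochastic program with $p$ binary decisions has $N=2^p$. Any out-of-sample guarantee for an ideal solution method transfers with this error. The method may be discontinuous in the data and need not have an asymptotic linear representation.

## 5 Understanding the Assumptions

**Integrability of the scores.** The condition of Falk, Hüsler, and Reiss (2010) implies Assumption 2 with $s=q=2$. When $q=2$, the term $\Delta_2$ equals $k^{1/2}(k/n)^{1/d_*}$ and does not depend on $N$. For $j=d$ and $N\ge n^6$, Theorem 3(b) then shows that no method improves on (2.2), however large $s$ is. In this range of $N$, gains from a short output therefore require more than two moments. Normal models with smooth mean and smooth positive variance satisfy Assumption 2 for every finite $q$ when $r_0$ is small.

**Changes in support.** Assumption 2 requires $P_x\ll P$. When $j\in\{0,d\}$, our feasible procedure reads only $O(k)$ outcomes. They are chosen without reference to the outcomes and lie within distance $C(k/n)^{1/d}$ of $x_0$. Suppose each true conditional law is within Hellinger distance $L\|x\|^s$ of a family satisfying Assumption 2. The law of these outcomes then changes by $O(\Delta_1)$ in total variation, so Theorem 2 still holds. This allows new values to enter the support.

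**The design.** When $j=d$, the proof of Theorem 2 uses only that $g$ is bounded near zero and that $\Pr\{X\in B_r\}\ge cr^d$ for small $r$. The upper bound with $d_*=d$ thus holds for any unknown support with this property. A known flat face permits a neighborhood that is stretched along the face, which explains the smaller $d_*$.

**Computation.** The construction evaluates $\phi$ on exponentially many subsamples. Beyond the nearest-neighbor range, no general-purpose method avoids an exponential cost.

**Proposition 1.** *Let Assumptions 1–2 hold, with $n\ge n_0$ and $2\le k\le n$. There is $c>0$ with the following property. Suppose an algorithm receives the sample, evaluates an unknown nonrandomized test $\phi$ at no more than $T$ points, and reproduces its rejection probability to within $c$ for all $\phi$ and all $Q\in\mathbf Q$. Then*
$$T\ge c\exp\{c\,k(k/n)^{2/d_*}\}.$$

## 6 Concluding Remarks

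Under Assumptions 1–2, the number of ideal draws that a sample can replace depends on how much is reported from them. When $q\ge2s$ or $j=d$, Corollary 1 gives the exact exponent for every output length that is a positive power of $n$.

A logarithmic gap between Theorems 2 and 3 remains, and the second term is shown to be necessary only for $N\ge n^6$. The results describe what is statistically possible. By Proposition 1, efficient implementations must use the structure of the particular procedure.

## Appendix A Proof of the main results

### A.1 Proof of Theorem 1

A *history* is a word $u=(i_1,c_1,\dots,i_l,c_l)$ with $l\ge0$, distinct indices $i_r\in\{1,\dots,m\}$, and signs $c_r\in\{-1,1\}$. It records which coins were queried and their answers. A *transcript* $t=(u,a)$ is a history followed by an action, and $|t|=l$ is its number of queries. A *move* is an index or an action.

For a signed measure $F$ on the finite set of transcripts, $F[v]$ is the mass of the transcripts that begin with the word $v$. Call $F$ *fair* if
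$$F[u,i,1]=F[u,i,-1]\quad\text{for all }u\text{ and }i .$$
Fairness is a linear condition. For a history or transcript, define
$$\omega=\prod_{r=1}^l(1+c_rGz_{i_r})\ge0,$$
and write $\tilde F=\omega F$. By Lemma 1, $\tilde F$ is a probability measure whenever $F$ is a fair probability measure. The weight $\omega$ is used only in the analysis.

**Step 1: merging two laws.** Fix $i$. Let $F_0$ and $F_1$ be fair probability measures under which $i$ is never queried. Take $\kappa_u$ and $\kappa=\sum_u\kappa_u$ from Lemma 2, and set
$$K_u^+=\kappa_uF_1,\qquad K_u^-=2\kappa_uF_0 .$$
These two measures have equal mass. Let $\widehat K_u^\pm$ be the image of $K_u^\pm$ when $(i,\pm1)$ is inserted directly after $u$. We drop the subscript for sums over $u$. Define
$$F_*=F_1-F_0-K^++K^-=(1-\kappa)(F_1-F_0)+\kappa F_0.\tag{A-1}$$
Since $F_1\le2F_0$ wherever $\kappa<1$, we have $|F_*|\le F_0$. For $(U,V)\in\{0,1\}\times[-W,W]$, the *merge* of $F_0$ and $F_1$ at $i$ is
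$$F=F_0+\rho U(F_1-F_0)+\rho(V-U)F_*+\frac{\rho U}{G}\big(\widehat K^++\widehat K^--K^+-K^-\big).\tag{A-2}$$

We claim that $F$ is a fair probability measure. From $K^+\le F_1$, $K^-\le2F_0$ and $|F_*|\le F_0$, we get $F\ge\{1-\rho(W+4)\}F_0\ge0$. It remains to show that, for each $u$, the measures
$$K_u^+-K_u^-\qquad\text{and}\qquad\widehat K_u^++\widehat K_u^--K_u^+-K_u^-$$
are fair. Both have mass zero and are supported on transcripts that begin with $u$. Consider the fairness condition at $(u',i')$.

- Suppose $u$ is not a prefix of $u'$. Then each word $(u',i',c)$ is a prefix of $u$ or is incomparable with $u$. Both measures give it mass zero.
- Suppose $u$ is a prefix of $u'$. Then $\kappa_u$ is constant on transcripts beginning with $(u',i')$, so $K_u^\pm$ inherit the condition from $F_1$ and $F_0$.
- If $u'=u$, then $\widehat K_u^++\widehat K_u^-$ contributes only when $i'=i$. The condition holds there because $K_u^+$ and $K_u^-$ have equal mass.
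- If $u'$ strictly extends $u$, then $\widehat K_u^c$ contributes only when $u'=(u,i,c,u'')$. The condition then reduces to that for $K_u^c$ at $((u,u''),i')$.

This proves the claim.

**Step 2: the weighted merge is unbiased.** Now take $(U,V)=(U_i,V_i)$, with $F_0$ and $F_1$ fixed. By Lemma 1, weighting multiplies the masses of $K_u^+$ and $K_u^-$ by the same number $\omega(u)$. Hence, with $\eta=\sum_t\kappa\tilde F_0$, both $\tilde K^+$ and $\tilde K^-$ have mass $2\eta$. It follows that
$$\tilde F\{i\text{ is queried}\}=4\rho U\eta/G.\tag{A-3}$$

Let $T_i$ be the map that erases the query of $i$ and its answer. Then $T_i(\omega\widehat K^\pm)=(1\pm Gz_i)\tilde K^\pm$. Put
$$p=\rho(1+z_i),\qquad \xi=V-(1+z_i)U,\qquad \Pi_U=(1-pU)\tilde F_0+pU\tilde F_1 .$$
By (A-1) and (A-2),
$$T_i\tilde F=\Pi_U+\rho\xi\tilde F_*.\tag{A-4}$$
Here $E[\xi]=0$, $|\xi|\le3W$ and $\rho/2\le p\le2\rho\le1/2$. With $p_i=pE[U]=\rho E[V_i]$, we obtain
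$$E[T_i\tilde F]=(1-p_i)\tilde F_0+p_i\tilde F_1.\tag{A-5}$$

**Step 3: each query is paid for by a decrease in potential.** Let $\Lambda(t)=(2N)^{-1}(4m)^{-|t|}$. There are at most $N(2m)^l$ transcripts with $l$ queries, so $\Lambda$ has mass at most one. For a probability measure $\mu$ on transcripts, define
$$\Phi(\mu)=\sum_t\mu\log(\mu/\Lambda)\ge0 .$$
Also set
$$\mathcal D=\sum_t\frac{(\tilde F_1-\tilde F_0)^2}{\tilde F_0+\tilde F_1},$$
with $0/0=0$.

Since $\eta=\sum\kappa(\tilde F_1-\tilde F_0)$, the Cauchy–Schwarz inequality gives $\eta^2\le\mathcal D\sum\kappa(\tilde F_0+\tilde F_1)=3\eta\mathcal D$. Next, apply convexity of the square to (A-1), and use $\tilde F_0+\tilde F_1\le3\tilde F_0$ where $\kappa<1$. These two observations give
$$\eta\le3\mathcal D,\qquad\sum\tilde F_*^2/\tilde F_0\le3\mathcal D+\eta\le6\mathcal D.\tag{A-6}$$

Shannon entropy does not increase under the map $T_i$. So (A-3) and (A-6) imply
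$$\Phi(\tilde F)\le\Phi(T_i\tilde F)+12\rho\mathcal D\log(4m)/G.\tag{A-7}$$
By (A-4),
$$\Phi(T_i\tilde F)=\Phi(\Pi_U)+\rho\xi\sum\tilde F_*\log(\Pi_U/\Lambda)+\mathrm{KL}(T_i\tilde F\,\|\,\Pi_U),\tag{A-8}$$
where the sum runs over the support of $\tilde F_0$. We bound the three terms in turn.

For the first term,
$$(1-p)\Phi(\tilde F_0)+p\Phi(\tilde F_1)-\Phi(\Pi_1)\ge p\,\mathrm{KL}(\tilde F_1\|\Pi_1)\ge p\sum\big(\tilde F_1^{1/2}-\Pi_1^{1/2}\big)^2\ge\frac{p(1-p)^2}{4}\mathcal D\ge\frac{\rho\mathcal D}{32}.$$
Since $\Pi_0=\tilde F_0$ and $E[U]\ge1/4$,
$$E[\Phi(\Pi_U)]\le(1-p_i)\Phi(\tilde F_0)+p_i\Phi(\tilde F_1)-\rho\mathcal D/128 .$$

For the second term, $E[\xi]=0$ allows us to replace $\Lambda$ by $\tilde F_0$ inside the expectation. The inequalities $\log^2a\le(a-1)^2/a$ and $\Pi_1\ge p(\tilde F_0+\tilde F_1)$ give
$$\sum\tilde F_0\log^2(\Pi_1/\tilde F_0)\le\sum(\Pi_1-\tilde F_0)^2/\Pi_1\le p\mathcal D .$$
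By Cauchy–Schwarz and (A-6), the expectation of the second term is at most $3W\rho(6p)^{1/2}\mathcal D\le11W\rho^{3/2}\mathcal D$.

For the third term, bound KL by the chi-squared divergence and use $\Pi_U\ge\tilde F_0/2$. By (A-6), the term is at most $108W^2\rho^2\mathcal D$.

Our constants satisfy $11W\rho^{1/2}+108W^2\rho+12\log(4m)/G\le1/256$. Combining the three bounds with (A-7) yields
$$E[\Phi(\tilde F)]\le(1-p_i)\Phi(\tilde F_0)+p_i\Phi(\tilde F_1)-\rho\eta/768.\tag{A-9}$$

**Step 4: backward induction.** Let $F^{(m)}(\sigma_1,\dots,\sigma_m)=f(\sigma)$, viewed as a law on transcripts with no queries. For $i=m,\dots,1$, let $F^{(i-1)}(\sigma_1,\dots,\sigma_{i-1})$ be the merge at $i$, using $(U_i,V_i)$, of
$$F^{(i)}(\sigma_1,\dots,\sigma_{i-1},0)\qquad\text{and}\qquad F^{(i)}(\sigma_1,\dots,\sigma_{i-1},1).$$
Define $\hat f(U,V)$ as the law of the action under $F^{(0)}$. It is computed from $f$ and $(U,V)$ by finitely many arithmetic operations and comparisons, and is therefore jointly measurable.

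Take $\sigma$ independent of $(U,V)$. The two laws merged at $i$ are independent of $(\sigma_i,U_i,V_i)$, so Steps 2 and 3 apply conditionally on them. Let $\eta_i$ be the corresponding value of $\eta$, and set
$$\pi_i=4\rho E[U_i]E[\eta_i]\in[0,1].$$
Sum (A-9) over $i$, and use $\Phi\ge0$ and $\Phi(\tilde F^{(m)})\le\log(2N)$. This gives $\sum_i\pi_i\le3072\log(2N)$.

Let $\mu_i=E[\tilde F^{(i)}]$. By (A-5), $T_i\mu_{i-1}=\mu_i$. Erasing one query changes neither the action nor the other queries. So under $\mu_0$ the action has law $E[f(\sigma)]$, and by (A-3) coin $i$ is queried with probability $\pi_i/G$.

Finally, $\mu_0=\omega E[F^{(0)}]$ and $E[F^{(0)}]$ is fair. By Lemma 1, given that $i$ is queried, its answer under $\mu_0$ equals $c$ with probability $(1+cGz_i)/2$. Therefore
$$\mathrm{KL}\big(\mu_0\,\|\,E[F^{(0)}]\big)=\sum_t\mu_0\log\omega=\sum_i\frac{\pi_i}{G}\sum_{c=\pm1}\frac{1+cGz_i}{2}\log(1+cGz_i)\le G\sum_i\pi_iz_i^2 .$$
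Passing to the action does not increase KL. ∎

### A.2 Proof of Theorem 2

We may assume that $\Delta_1+\Delta_2\log n$ is below a small constant, since otherwise the bound is trivial. In particular, $n/k$ is large.

**Construction.** Take $W$ from Lemma 3 and $\rho$ from Theorem 1. Let $m=C_1k$, where the integer $C_1\ge s$ is large enough that
$$\Pr\{\mathrm{Bin}(m,\rho/8)<k\}\le e^{-sk}.$$
Form $2C_2m$ disjoint groups of $n'=\lfloor n/(2C_2m)\rfloor$ observations. Apply operation (a) of Lemma 3 to half of the groups and operation (b) to the other half. For a large integer $C_2$, each half has at least $m$ successes, except with probability at most $e^{-sk}$. Since $k\ge\log n$, we have $e^{-sk}\le n^{-s}\le\Delta_1$.

On failure, report a fixed action. Otherwise, conditionally on the success indicators, the first $m$ successes of each kind give independent draws $Y_i^+$ and $(Y_i^\circ,w_i)$ with the laws in Lemma 3. The scales in that lemma satisfy
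$$h\asymp(k/n)^{1/d},\qquad\varepsilon\asymp(k/n)^{1/d_*},\qquad h^s\le\varepsilon .$$

Toss independent fair coins $U_i$ and set
$$(Z_i,V_i)=\begin{cases}(Y_i^+,0)&\text{if }U_i=1,\\(Y_i^\circ,w_i)&\text{if }U_i=0.\end{cases}$$
Let $f_Z(\sigma)$ be the output law of $\phi$ applied to the first $k$ values $Z_i$ with $\sigma_i=1$. If there are fewer than $k$ such values, let it be a fixed action. The feasible procedure draws its action from $\hat f_Z(U,V)$.

**Verifying the conditions of Theorem 1.** Each $Z_i$ has $P$-density $(\ell^++\ell^\circ)/2$. Given $Z=(Z_1,\dots,Z_m)$, the pairs $(U_i,V_i)$ are independent, with
$$E[U_i|Z]=\frac{\ell^+}{\ell^++\ell^\circ}(Z_i),\qquad E[V_i|Z]=\frac{\ell^w}{\ell^++\ell^\circ}(Z_i),\qquad z_i=\frac{\ell^w}{\ell^+}(Z_i)-1 .$$
Define
$$\Xi=4G|\ell^+-1|+4G|\ell^w-1|+|\ell^\circ-1|,\qquad\mathcal G=\{\Xi\le1\}.$$
If $Z_i\in\mathcal G$, then $E[U_i|Z]\ge1/4$ and
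$$|z_i|\le2\big(|\ell^+-1|+|\ell^w-1|\big)(Z_i)\le1/G .$$

By Lemma 3, $\|\Xi\|_q\le C(G\varepsilon+h)$, and $G\le C\log n$. If $q=\infty$, our smallness assumption makes $\mathcal G^c$ a $P$-null set. If $q<\infty$, the density of $Z_i$ is at most $1+\Xi$, so
$$m\Pr\{Z_i\notin\mathcal G\}+mP(\mathcal G^c)\le3m\|\Xi\|_q^q\le Ck\{(G\varepsilon)^q+h^q\}\le C(\Delta_1+\Delta_2\log n).\tag{A-10}$$
The last step uses $k^{1/q}G\varepsilon\le C\Delta_2\log n\le1$. It also uses $kh^q\le C\Delta_1^2$ when $q\ge2s$, and $h=\varepsilon$ when $j=d$. We may therefore condition on the event that every $Z_i$ lies in $\mathcal G$. The $Z_i$ remain i.i.d., now with a bounded $P$-density.

**The simulation error.** Given $Z$, let $\sigma_i$ be independent Bernoulli variables with means $\rho E[V_i|Z]\ge\rho/8$. In Theorem 1 we have $\pi_i\le1$ and $\sum\pi_i\le Cb$. By Hölder's inequality, the conditional KL error is at most
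$$CG\,b^{1-2/q}\Big(\sum_i|z_i|^q\Big)^{2/q},$$
where the last factor is $\max_iz_i^2$ if $q=\infty$. By Jensen's inequality its expectation is at most $CGb^{1-2/q}k^{2/q}\varepsilon^2$. Pinsker's inequality and convexity show that the feasible output is within $C\Delta_2(\log n)^{1/2}$, in total variation, of a draw from $f_Z(\sigma)$.

**Comparison with the ideal sample.** At least $k$ of the $\sigma_i$ equal one, except with probability at most $e^{-sk}$. Given $\sigma$, the selected $Z_i$ are i.i.d. with law $P'$ proportional to $\ell^w1_{\mathcal G}P$. Since $\ell^w\ge3/4$ on $\mathcal G$ and $P(\mathcal G)\ge1/2$,
$$\chi^2\big(P'\,\|\,P(\cdot|\mathcal G)\big)\le C\|\ell^w-1\|_2^2\le Ch^{2s}.$$
Hence $\mathrm{TV}(P'^k,P^k)\le Ck^{1/2}h^s+kP(\mathcal G^c)$. Adding the errors and using (A-10) completes the proof. ∎

### A.3 Proof of Theorem 3

Fix any $g$ satisfying Assumption 1. We identify finite alphabets with subsets of $\mathcal Y$. The thresholds $t_M$ and the probabilities $\alpha_M$ are those of Lemma 4.

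**Part (a).** Let $\varphi:\mathbf R^d\to[0,1]$ be smooth, equal to one on $B_{1/2}$, and zero outside $B_1$. For small constants $c_1$ and $c_2$, set
$$h=c_2\min\{(k/n)^{1/d},k^{-1/(2s)}\},\qquad\eta=c_1h^s .$$
Under $Q_0$, let $P_x$ be Bernoulli$(3/4)$. Under $Q_1$, let $P_x$ be Bernoulli$(3/4-\eta\varphi(x/h))$. For both laws,
$$|\ell_x-1|\le4\eta\,1\{\|x\|\ge h/2\}\le L\|x\|^s,$$
so Assumption 2 holds with all $\zeta_\alpha=0$.

By Lemma 4, the ideal test $1\{\sum_iS_i\ge t_k\}$ has rejection probabilities that differ by at least $ck^{1/2}\eta$ between the two laws. By Pinsker's inequality,
$$\mathrm{TV}(Q_0^n,Q_1^n)\le C\eta(nh^d)^{1/2}\le Cc_2^{d/2}k^{1/2}\eta .$$
For small $c_2$, every feasible procedure therefore has error at least $ck^{1/2}\eta/4$ under one of the two laws. Finally, $k^{1/2}\eta=c_1c_2^s\min\{1,\Delta_1\}$.

**Part (b).** Write $x=(x',x'')\in\mathbf R^j\times\mathbf R^{d-j}$. Define
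$$\psi(x)=\frac{x_1+\dots+x_j+\|x''\|^{\bar s}}{d+1}\quad\text{on }B_{r_0}\cap\mathcal O,$$
and $\psi=1$ elsewhere. Then $0\le\psi\le1$, and $\Pr\{\psi(X)\le\varepsilon\}\le C\varepsilon^{d_*}$ for $\varepsilon<1$. Set
$$D=n^5,\qquad M=\min\Big\{\lfloor k/2\rfloor,\Big\lfloor\frac{\log N}{6\log n}\Big\rfloor\Big\},\qquad\lambda=M/k,\qquad\gamma=c_1\lambda^{-1/q}.$$
Note that $M\ge\max\{1,b/(12\log n)\}$.

*The family of laws.* An outcome is either $0$ or a pair $(e,c)$, with label $e\in\{1,\dots,D\}$ and sign $c=\pm1$. For $\theta\in\{-1,1\}^D$, let
$$P_x\{(e,c)\}=\frac{\lambda}{2D}\Big(1+\frac{c\theta_e}{2}+\gamma\psi(x)\Big),\qquad P_x\{0\}=1-\lambda-\lambda\gamma\psi(x).$$
Then $\ell_x=1+\psi(x)\zeta$, where $|\zeta|\le2\gamma$ on pairs and $|\zeta(0)|\le2\lambda\gamma$. Hence $\|\zeta\|_q\le4c_1$. The term $\|x''\|^{\bar s}$ is a polynomial of degree less than $s$ if $s>2$, and an admissible remainder otherwise. So all these laws belong to $\mathbf Q$ when $c_1$ is small.

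*The ideal procedure.* The procedure reports its first $M$ nonzero draws, or a failure symbol if there are fewer. It has $(2D)^M+1\le N$ outputs.

Call an output *valid* if it consists of $M$ pairs with distinct labels. Call a pair *correct* if $c=\theta_e$. Define the payoff
$$\Gamma_\theta=1\{\text{valid}\}\big(1\{\text{at least }t_M\text{ pairs are correct}\}-\alpha_M\big).$$
It takes values in an interval of length one.

In the ideal experiment, given validity, the pairs are correct independently with probability $3/4$. Thus $E[\Gamma_\theta]=0$. An integer binomial mean is also a median (Kaas and Buhrman, 1980), so the ideal output is valid with probability at least $1/2-n^{-3}\ge3/8$.

Consider a feasible procedure with error at most $\delta\le1/16$, and draw $\theta$ uniformly. Its output must satisfy
$$E[\Gamma_\theta]\ge-\delta,\qquad\Pr\{\text{valid}\}\ge5/16.\tag{A-11}$$

*What the sample reveals.* The observed labels are distinct, except with probability at most $n^{-3}$. When they are distinct, the coordinates of $\theta$ are independent given the sample. An unobserved label has a uniform sign. A pair observed at covariate $x$ is correct with conditional probability
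$$\frac12+\frac{1}{4(1+\gamma\psi(x))}\le\frac34 .$$

Let $\varepsilon=\min\{c_2(k/n)^{1/d_*},1/\gamma\}$ and $\eta=\gamma\varepsilon/8$. Call an observation *near* if $Y_i\ne0$ and $\psi(X_i)\le\varepsilon$. When the observed labels are distinct, any pair whose label does not belong to a near observation is correct with conditional probability at most $3/4-\eta$.

The expected number of near observations is at most $Cn\lambda\varepsilon^{d_*}\le Cc_2^{d_*}M$. Let $\mathcal E$ be the event that the observed labels are distinct and at most $M/2$ observations are near. By Markov's inequality,
$$\Pr(\mathcal E^c)\le n^{-3}+Cc_2^{d_*}\le3/16\tag{A-12}$$
for small $c_2$ and large $n$.

*Conclusion.* The feasible output is independent of $\theta$ given the sample. By Lemma 4, its conditional expected payoff is at most zero whenever the observed labels are distinct. On $\mathcal E$, a valid output has conditional expected payoff at most $-c\min\{1,M^{1/2}\eta\}$. By (A-11) and (A-12), the output is valid and $\mathcal E$ holds with probability at least $1/8$. Therefore
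$$\delta\ge\frac c8\min\{1,M^{1/2}\eta\}-n^{-3}\ge c'\min\big\{1,\,k^{1/q}M^{1/2-1/q}(k/n)^{1/d_*}\big\}-n^{-3}.$$
Since $d_*\ge1/2$, the last minimum is at least $n^{-2}$, so the term $n^{-3}$ can be absorbed for large $n$. The bound $M\ge b/(12\log n)$ gives the result. ∎

### A.4 Proof of Corollary 2

Condition on the signs of the $X_i$. The two subsamples are then independent i.i.d. samples. Both have size at least $cn$, except with exponentially small probability.

For each fixed value of $S^+$, apply the construction of Theorem 2 to $\phi(\cdot,S^+)$ and the left subsample. By the joint measurability in Theorem 1, this defines a kernel from the left subsample and $S^+$ to $\mathcal A$. For each fixed left subsample, this kernel is an ideal procedure in $S^+$ with $N$ outputs. Apply the construction again, now with the right subsample. The bound of Theorem 2 is uniform over procedures, so the two errors add. ∎

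### A.5 Proof of Proposition 1

Use the family in the proof of Theorem 3(b) with $M=\lfloor k/2\rfloor$, so that $\eta\asymp(k/n)^{1/d_*}$. Let $\phi_\theta$ reject when there are at least $M$ nonzero draws, the first $M$ have distinct labels, and at least $t_M$ of these are correct. By Lemma 4, $\alpha_M$ is bounded away from zero. So under the law indexed by $\theta$, the ideal rejection probability of $\phi_\theta$ is at least an absolute constant $a>0$. Choose $c_2$ and $n_0$ so that the probability in (A-12) is at most $a/4$.

Draw $\theta$ uniformly and run the algorithm on the test that never rejects. Its evaluation points are independent of $\theta$ given the sample. On $\mathcal E$, a valid list has conditional expected number of correct pairs at most $3M/4-M\eta/2$, whereas $t_M\ge3M/4-1/2$. By Hoeffding's inequality, $\phi_\theta$ rejects at each evaluation point with conditional probability at most $2e^{-M\eta^2/8}$. (If $M\eta<2$, this bound is trivial.)

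The runs on the zero test and on $\phi_\theta$ therefore coincide, except with probability at most $a/4+2Te^{-M\eta^2/8}$. If the algorithm has error at most $a/4$ on both tests, this probability must be at least $a/2$. Hence $T\ge(a/8)e^{M\eta^2/8}$. ∎

## Appendix B Auxiliary results

**Lemma 1.** *If $F$ is fair, then $(\omega F)[u,e]=\omega(u)F[u,e]$ for every history $u$ and move $e$. In particular, $\omega F$ and $F$ have the same mass.*

*Proof.* The claim is immediate when $e$ is an action. When $e=i$ is an index, backward induction on the length of $u$ gives
$$(\omega F)[u,i]=\sum_{c=\pm1}\omega(u)(1+cGz_i)F[u,i,c].$$
By fairness this equals $\omega(u)F[u,i]$. ∎

**Lemma 2.** *Let $F_0$ and $F_1$ be fair probability measures. There are functions $\kappa_u\ge0$ on transcripts, indexed by histories, such that:*

*(i) $\kappa_u(t)=0$ unless $t$ begins with $u$, and then $\kappa_u(t)$ depends only on the move that follows $u$;*

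*(ii) $\sum_t\kappa_uF_1=2\sum_t\kappa_uF_0$ for every $u$;*

*(iii) $\kappa=\sum_u\kappa_u\le1$, and $F_1(t)\le2F_0(t)$ whenever $\kappa(t)<1$.*

*Proof.* Let $\nu=F_1-2F_0$, which is fair. We define numbers $a(v)\in[0,1]$ on words, from the empty history downward, maintaining $a(v)\nu[v]\le0$. Start with $a(\emptyset)=1$, for which $\nu[\emptyset]=-1$.

At a history $u$, let $\nu^+$ and $\nu^-$ be the sums over moves $e$ of the positive and negative parts of $\nu[u,e]$. If $a(u)>0$, then $\nu^+\le\nu^-$, and we put $\lambda=\nu^+/\nu^-$ with $0/0=0$. If $a(u)=0$, put $\lambda=0$. On transcripts beginning with $(u,e)$, define
$$\kappa_u=\begin{cases}a(u)&\text{if }\nu[u,e]>0,\\ \lambda\,a(u)&\text{otherwise,}\end{cases}$$
and set $a(u,e)=a(u)-\kappa_u$. Then $a(u,e)\nu[u,e]\le0$. For an index $i$, set $a(u,i,c)=a(u,i)$. The inequality is maintained because $\nu[u,i,c]=\nu[u,i]/2$.

Property (i) holds by construction. Property (ii) follows from $\sum_t\kappa_u\nu=a(u)(\nu^+-\lambda\nu^-)=0$. Telescoping gives $1-\kappa(t)=a(t)$, and (iii) follows from $a(t)\nu(t)\le0$. ∎

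**Lemma 3.** *Let Assumptions 1–2 hold. There is $W\ge1$ such that the following holds for all large $n'$, with $h=n'^{-1/d}$ and $\varepsilon=n'^{-1/d_*}$. There are two operations on a group of $n'$ observations. Each succeeds with probability at least $c$, and success depends only on the covariates. Conditionally on success:*

*(a) the first returns an outcome $Y^+$ with $P$-density $\ell^+$, where $\|\ell^+-1\|_q\le C\varepsilon$;*

*(b) the second returns an outcome $Y^\circ$ with $P$-density $\ell^\circ$ and a weight $w\in[-W,W]$. They satisfy $E[w1\{Y^\circ\in A\}]=\int_A\ell^w\,dP$ for all measurable $A$, where $\|\ell^\circ-1\|_q\le Ch$ and $\|\ell^w-1\|_q\le Ch^s$.*

*Proof.* (a) Return the outcome of the first observation whose covariate lies in
$$A_\varepsilon=\{(x',x'')\in\mathbf R^j\times\mathbf R^{d-j}:\|x'\|\le\varepsilon,\ \|x''\|\le\varepsilon^{1/\bar s}\}.$$
This set has probability at least $c\varepsilon^{d_*}=c/n'$, so the success probability is bounded away from zero. Given success, the selected covariate $X$ has density proportional to $g1_{A_\varepsilon}$, and $\ell^+=E[\ell_X]$.

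We have $\|X'\|\le\varepsilon$ and $\|X\|^{\bar s}\le C\varepsilon$. The set $A_\varepsilon\cap\mathcal O$ is symmetric in $x''$, so the Lipschitz condition on $g$ gives $\|E[X'']\|\le C\varepsilon^{2/\bar s}\le C\varepsilon$. In Assumption 2, the linear terms thus contribute at most $C\varepsilon$. By Minkowski's inequality, the higher-order terms and the remainder contribute at most $CE\|X\|^{\bar s}\le C\varepsilon$.

(b) Let $J$ be the number of multi-indices with $|\alpha|<s$. With probability bounded away from zero, the group has at least $J$ covariates in $B_h$. Denote the first $J$ of them by $X_1,\dots,X_J$. Conditionally, the points $X_l/h$ are i.i.d. with a density on $B_1$ that is bounded uniformly in $h$ and $Q$. Consider the linear system
$$\sum_{l=1}^J\lambda_l(X_l/h)^\alpha=1\{\alpha=0\},\qquad|\alpha|<s .$$
Its determinant is a nonzero polynomial, because monomials are linearly independent. So it has a unique solution at Lebesgue-almost every point of $B_1^J$. Since the density is bounded, we can fix $W$ such that $J\max_l|\lambda_l|\le W$ with conditional probability at least $1/2$. Declare success on this event.

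Choose $l$ uniformly from $\{1,\dots,J\}$, and return $Y^\circ=Y_l$ and $w=J\lambda_l$. With expectations taken given success,
$$\ell^\circ=E[\ell_{X_l}],\qquad\ell^w=E\Big[\sum_{l=1}^J\lambda_l\ell_{X_l}\Big].$$
The first is within $Ch$ of one in $L^q(P)$. In the second, the polynomial terms of Assumption 2 cancel, leaving $\|\ell^w-1\|_q\le WLh^s$. ∎

**Lemma 4.** *For $M\ge1$, let $t_M=1+\lfloor3(M-1)/4\rfloor$. Let $\Psi(p_1,\dots,p_M)$ be the probability that independent Bernoulli$(p_l)$ variables sum to at least $t_M$, and let $\alpha_M=\Psi(3/4,\dots,3/4)$. Suppose that all $p_l\le3/4$ and that at least $M/2$ of them are at most $3/4-\eta$, where $0\le\eta\le1/4$. Then, for an absolute constant $c>0$,*
$$\Psi(p_1,\dots,p_M)\le\alpha_M-c\min\{1,M^{1/2}\eta\}.$$

*Proof.* Since $\Psi$ is nondecreasing, we may assume that $\eta\le1/(4M^{1/2})$ and that each $p_l$ is $3/4$ or $3/4-\eta$. On the cube $[3/4-\eta,3/4]^M$, the derivative $\partial\Psi/\partial p_l$ is the probability that the other $M-1$ variables sum to $t_M-1$. This value is within $O(M^{1/2})$ of their mean.

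The local limit theorem for a sum $R$ of independent Bernoulli variables with variance $v$ states that
$$\sup_{t\in\mathbf Z}\Big|v^{1/2}\Pr\{R=t\}-(2\pi)^{-1/2}e^{-(t-E[R])^2/(2v)}\Big|\le Cv^{-1/2};$$
see Pitman (1997). It gives $\partial\Psi/\partial p_l\ge cM^{-1/2}$ for large $M$. For bounded $M$, the derivative is at least $4^{-M}$. Integrating along the segment from $(p_1,\dots,p_M)$ to $(3/4,\dots,3/4)$ proves the claim. ∎
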